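\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title{Single-input Lagrange problems without\\ abnormal extremals on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which Lagrange problems with $n$ states and one control have no
abnormal extremals on any time scale with more than $n$ points, and we
answer the question for two classes of side conditions. (i) Near an
equilibrium, a smooth autonomous side condition has this property if and only
if a linear change of the state makes it triangular. For analytic side
conditions with an equilibrium the result is global. This is a converse to the
normality of the higher-order problem of the calculus of variations, and it
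fails with two controls. (ii) A smooth time-varying linear side condition
with invertible Kalman matrix $R(t)$ has the property, locally in time, if and
only if $-R^{-1}\dot R$ is upper Hessenberg with nonnegative subdiagonal. We
also show that for $n\ge2$ a generic side condition of the first class admits
strictly abnormal minimizers, for suitable time scales and Lagrangians,
arbitrarily near the equilibrium.

\bigskip

\noindent \textbf{Keywords:} time scales, Lagrange problem, normal and
abnormal $\Delta$-extremals, triangular systems, feedback linearization,
total positivity.

\bigskip

\noindent \textbf{2020 Mathematics Subject Classification:} 49K15, 34N05,
93B05, 15B48.
\end{abstract}


\section{Introduction}

A time scale is a closed set of real numbers on which one calculus covers both
derivatives and differences \cite{BP}. Variational problems in this setting go
back to Bohner \cite{Bohner} and to Hilscher and Zeidan \cite{HZ04}. Ferreira
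and Torres \cite{FT} considered the Lagrange problem
\begin{equation}
\label{eq:P}
\begin{gathered}
\int_a^b L(t,y(t),u(t))\,\Delta t\longrightarrow\min,\\
y^\Delta(t)=\varphi(t,y(t),u(t)),\qquad y(a)=y_a,\quad y(b)=y_b .
\end{gathered}
\end{equation}
Its necessary conditions contain a constant $\psi_0\ge0$ in front of $L$. An
extremal with $\psi_0=0$ is called abnormal, and it carries no information
about the cost. In order to obtain the Euler--Lagrange equation for
Lagrangians $L(t,z,z^\Delta,\dots,z^{\Delta^n})$, Ferreira and Torres showed
that the side condition
\begin{equation}
\label{eq:chain}
y_1^\Delta=y_2,\quad\dots,\quad y_{n-1}^\Delta=y_n,\quad y_n^\Delta=u
\end{equation}
has no abnormal extremals on any time scale with enough points
\cite[Proposition~3]{FT}. Which other side conditions have this property? For
each of them the multiplier rule holds with $\psi_0=1$ whatever the Lagrangian
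and the time scale, as one wishes in a unified theory.

The known criteria concern either one time scale at a time or constant linear
systems. The weak maximum principle of Hilscher and Zeidan \cite{HZ09} and the
Pontryagin principle of Bourdin and Tr\'elat \cite{BT} both allow $\psi_0=0$,
and normality amounts to controllability of the linearized system \cite{HZ09}.
For constant linear systems, Kalman's rank condition decides the matter on all
time scales with enough points \cite{BaPa}. For time-varying linear systems on
a given time scale there are Gramian criteria, and sufficient rank conditions
which require a differentiable graininess \cite{DGJM}. We know of no earlier
characterization of normality on all time scales for nonlinear or time-varying
systems.

Normality only says that certain determinants do not vanish, so one might
expect a large class of solutions. We prove that, for one control and an
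autonomous $\varphi$ near an equilibrium, it forces the form
\begin{equation}
\label{eq:tri}
y_i^\Delta=\varphi_i(y_1,\dots,y_{i+1}),\qquad
\frac{\partial\varphi_i}{\partial y_{i+1}}\neq0,\qquad
i=1,\dots,n\quad (y_{n+1}:=u),
\end{equation}
after a \emph{linear} change of the state (Theorem~\ref{thm:main}). It is
enough to assume normality on infinite time scales, or on time scales with one
fixed number of points. On a finite time scale or an interval, a problem with
side condition \eqref{eq:tri} is locally a higher-order problem for $z=y_1$.
In this sense the normal case found in \cite{FT} is the only one.

Triangular systems were introduced in control theory by Korobov
\cite{Korobov}, and they are the local models of feedback linearizable systems
\cite{JR}. We thus obtain a variational characterization of feedback
linearizability (Corollary~\ref{cor:fl}). That sampling can impose nongeneric
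conditions on a system was observed by Arapostathis, Jakubczyk, Lee, Marcus
and Sontag \cite{AJLMS}. Their hypothesis, linearizability of the sampled
systems, is itself a system of identities. Here the identities come out of a
nonvanishing condition. The reason is that normality on all time scales makes
a certain function of the state and the control monotone along trajectories,
and near an equilibrium such a function must be constant.

When the system depends on time, monotonicity no longer implies constancy. For
linear side conditions with an invertible Kalman matrix we find what takes its
place: the flag spanned by the columns of that matrix must move in a totally
nonnegative direction (Theorem~\ref{thm:lin}). The criterion does not involve
the graininess.

Section~\ref{sec:prel} fixes the notation. In \S\ref{sub:aut} we classify the
autonomous problems, in \S\ref{sub:min} we construct strictly abnormal
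minimizers, and in \S\ref{sub:lin} we classify the linear problems.
Section~\ref{sec:ex} contains an explicit example.


\section{Time scales and previous results}
\label{sec:prel}

All time scales $\mathbb{T}$ are compact, with
$a=\min\mathbb{T}<b=\max\mathbb{T}$. We use the notation of \cite{BP}: $\sigma$
and $\rho$ are the jump operators, $\mu(t)=\sigma(t)-t$,
$f^\sigma=f\circ\sigma$, and $\mathbb{T}^k=\mathbb{T}\setminus(\rho(b),b]$. A
dot denotes the ordinary derivative, and smooth means $C^\infty$. The state $y$
is in $\mathbb{R}^n$ and, except in Remark~\ref{rem:two}, the control $u$ is
scalar. Neighborhoods are taken with compact closure in the domain of
$\varphi$.

A pair $(y,u)\in C^1_{rd}\times C_{rd}$ is \emph{admissible} if
$y^\Delta=\varphi(t,y,u)$ on $\mathbb{T}^k$. The weak maximum principle
\cite{BT,FT,HZ09} attaches to a minimizer of \eqref{eq:P} a constant
$\psi_0\ge0$ and a delta differentiable row vector $\psi(\cdot)$, not both
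zero, with
\begin{equation}
\label{eq:mp}
\psi^\Delta=-\psi_0L_y-\psi^\sigma\varphi_y,\qquad
\psi_0L_u+\psi^\sigma\varphi_u=0\qquad\text{on }\mathbb{T}^k .
\end{equation}

\begin{defin}
An \emph{abnormal extremal} is an admissible pair together with a solution
$\psi\not\equiv0$ of \eqref{eq:mp} for $\psi_0=0$. The side condition is
\emph{normal on $\mathbb{T}$ in $\Omega$} if there is no abnormal extremal on
$\mathbb{T}$ for which $(y,u)$ takes its values in $\Omega$. We omit $\Omega$
when it is the whole space. A minimizer is \emph{strictly abnormal} if
\eqref{eq:mp} has a nonzero solution with $\psi_0=0$ and no solution with
$\psi_0=1$.
\end{defin}

These notions are invariant under linear changes of the state. If $\psi_0=0$
and $\eta^\Delta=\varphi_y\eta$, then $\psi\eta$ is constant, by the product
rule. Linear equations can be solved forward from any initial data. Hence
$\psi(b)=0$ implies $\psi\equiv0$.

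A constant pair $(A,B)$ satisfies the \emph{Kalman condition} if the vectors
$A^jB$, $j\ge0$, span the state space. We need the following classical
consequence of the inverse function theorem.

\begin{lem}[see {\cite[\S3.7]{Sontag}}]
\label{lem:lc}
Let $F(p,w)$ be $C^1$ near the origin, with $F(0,0)=0$, and let
$(F_p,F_w)(0,0)$ satisfy the Kalman condition. Let $W$ be a neighborhood of
$(0,0)$. Then every point sufficiently close to $0$ can be reached from $0$,
and steered to $0$, by a solution of $\dot p=F(p,w)$ with $w$ continuous and
$(p,w)$ in $W$.
\end{lem}


\section{Main results}

\subsection{The autonomous problem on time scales}
\label{sub:aut}

\begin{thm}
\label{thm:main}
Let $\varphi(y,u)$ be smooth near the origin of $\mathbb{R}^n\times\mathbb{R}$,
with $\varphi(0,0)=0$. The following properties of the side condition
$y^\Delta=\varphi(y,u)$ are equivalent.
\begin{enumerate}
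\item[(a)] In some neighborhood of the origin it is normal on every time scale
with at least $n+1$ points.
\item[(b)] In some neighborhood of the origin it is normal on every infinite
time scale.
\item[(c)] For some $N\ge2$, in some neighborhood of the origin it is normal
on every time scale with exactly $N$ points.
\item[(d)] After a linear change of the state it has the form \eqref{eq:tri}
near the origin.
\end{enumerate}
\end{thm}

\begin{rem}
Let \eqref{eq:tri} hold on a finite time scale, prolonged to the right by
$n-1$ points, and put $z=y_1$. Then $z(\sigma^i(t))$ is a function of
$y_1(t),\dots,y_{i+1}(t)$. Its derivative in the last variable is a product of
nonzero factors $\mu\,\partial\varphi_j/\partial y_{j+1}$. So
$(y,u)\mapsto(z,z^\Delta,\dots,z^{\Delta^n})$ is, at each $t$, a triangular
local change of variables. It turns \eqref{eq:P} into the higher-order problem
of \cite{FT}.
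\end{rem}

We first introduce some notation. Write $p=(y,u)$, so that $p_{n+1}=u$. For
$2\le l\le n$ consider the hypothesis
\begin{itemize}
\item[$(H_l)$] on an open box $V$ around the origin, $\varphi_1,\dots,\varphi_l$
do not depend on $p_{l+2},\dots,p_{n+1}$, and
$\partial\varphi_l/\partial p_{l+1}\neq0$.
\end{itemize}
Under $(H_l)$ let $M=(\partial\varphi_i/\partial p_j)_{i,j\le l}$, and define
$\theta,\alpha:V\to\mathbb{R}^{l-1}$ and $g:V\to\mathbb{R}^l$ by
\[
\theta_i=\frac{\partial\varphi_i/\partial p_{l+1}}
{\partial\varphi_l/\partial p_{l+1}},\qquad
g=\begin{pmatrix}\theta\\1\end{pmatrix},\qquad
\alpha_i=(Mg)_i-\theta_i\,(Mg)_l .
\]
The derivative of $\theta$ along the ordinary differential equation
\begin{equation}
\label{eq:prol}
\dot p=(\varphi(p),w),\qquad w\in\mathbb{R},
\end{equation}
is $\dot\theta(p,w)=D\theta(p)(\varphi(p),w)$. In the next lemma the time scale
is built together with the extremal: each step length is the unknown of one
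stationary condition.

\begin{lem}
\label{lem:abn}
Assume $(H_l)$. Let $p\in V$, $w\in\mathbb{R}$ and a row vector $\lambda$
satisfy
\begin{equation}
\label{eq:lam}
0<\lambda\dot\theta(p,w)<\lambda\alpha(p).
\end{equation}
Put $q=\lambda\dot\theta(p,w)/\lambda\alpha(p)$ and
$\chi=(\lambda,-\lambda\theta(p))$. For every small $\varepsilon>0$ there is a
time scale $\{t_0<t_1<\cdots\}\cup\{\lim t_k\}$, whose steps
$\mu_k=t_{k+1}-t_k$ satisfy
\begin{equation}
\label{eq:steps}
\mu_0=\varepsilon,\qquad \frac q2\le\frac{\mu_k}{\mu_{k-1}}\le\frac{1+q}2,
\end{equation}
and an abnormal extremal on it with $(y,u)=p+O(\varepsilon)$ and
$\psi=(\chi,0,\dots,0)+O(\varepsilon)$, uniformly in $t$.
\end{lem}

\begin{proof}
We may assume $\lambda\alpha(p)=1$. Then
\[
\chi g(p)=0,\qquad \chi M(p)g(p)=1,\qquad \chi\,Dg(p)(\varphi(p),w)=q .
\]
Starting from $t_0=0$, $p^0=p$ and $\chi^0=\chi(I+\varepsilon M(p))$, set
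\[
p^{k+1}=p^k+\mu_k(\varphi(p^k),w),\qquad
\chi^{k+1}=\chi^k\bigl(I+\mu_kM(p^k)\bigr)^{-1}.
\]
We choose the steps so that
\begin{equation}
\label{eq:stat}
\chi^{k+1}g(p^k)=0 .
\end{equation}
For $k=0$ this holds with $\mu_0=\varepsilon$, since $\chi^1=\chi$. Suppose
that $\mu_0,\dots,\mu_{k-1}$ satisfy \eqref{eq:steps} and \eqref{eq:stat}.
Their sum is at most $2\varepsilon/(1-q)$. Hence $p^j=p+O(\varepsilon)$ and
$\chi^j=\chi+O(\varepsilon)$ for $j\le k$, with constants independent of $k$.
Using $\chi^kg(p^{k-1})=0$, we get for $0\le s\le1$
\begin{align*}
\chi^k\bigl(I+s\mu_{k-1}M(p^k)\bigr)^{-1}g(p^k)
&=\chi^k\bigl(g(p^k)-g(p^{k-1})\bigr)\\
&\quad-s\mu_{k-1}\chi^kM(p^k)g(p^k)+O(\mu_{k-1}^2)\\
&=\mu_{k-1}\bigl(q-s+O(\varepsilon)\bigr).
\end{align*}
If $\varepsilon$ is small, independently of $k$, this continuous function of
$s$ is positive at $q/2$ and negative at $(1+q)/2$. We take a zero $s$ between
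these values and put $\mu_k=s\mu_{k-1}$.

Define $(y,u)(t_k)=p^k$ and $\psi(t_k)=(\chi^k,0,\dots,0)$. The first $l$
entries of the row $\psi(t_{k+1})D\varphi(p^k)$ form $\chi^{k+1}M(p^k)$. The
next entry vanishes by \eqref{eq:stat}, and the others vanish by $(H_l)$. So
the side condition and \eqref{eq:mp}, with $\psi_0=0$, hold at every $t_k$. The
sequences $p^k$ and $\chi^k$ converge, and we extend $y$, $u$, $\psi$ to
$\lim t_k$ by continuity. The difference quotients of $y$ and $\psi$ at that
point are weighted means of tails of the convergent sequences $y^\Delta(t_k)$
and $\psi^\Delta(t_k)$. Hence the equations hold there too.
\end{proof}

\begin{lem}
\label{lem:mono}
Suppose that $\varphi(0)=0$ and
\begin{equation}
\label{eq:can}
\varphi_i(p)=p_{i+1}+O(|p|^2)\quad(i<n),\qquad
\frac{\partial\varphi_n}{\partial u}(0)=1 .
\end{equation}
Assume $(H_l)$, and assume that \eqref{eq:lam} has no solution $(p,w,\lambda)$
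with $p$ near the origin. Then $\theta=0$ near the origin.
\end{lem}

\begin{proof}
By \eqref{eq:can} we have $\theta(0)=0$ and $\alpha(0)=(0,\dots,0,1)$. Also
$\dot\theta(0,0)=0$. Choose an open neighborhood $W$ of $(0,0)$ on which
$\alpha_{l-1}>0$, $|\dot\theta|<|\alpha|$, and \eqref{eq:lam} has no solution.
If $\dot\theta$ and $\alpha$ were independent at a point of $W$, some $\lambda$
would give $\lambda\dot\theta=1/2$ and $\lambda\alpha=1$. So
$\dot\theta=q\alpha$ on $W$, with $|q|<1$. A positive $q$ would again give a
solution of \eqref{eq:lam}. Therefore
\[
\dot\theta=q\alpha,\qquad q\le0,\qquad\text{on }W .
\]
In particular, $\theta_{l-1}$ does not increase along the solutions of
\eqref{eq:prol} which stay in $W$.

By \eqref{eq:can}, the linearization of \eqref{eq:prol} satisfies the Kalman
condition. Lemma~\ref{lem:lc} gives
$\theta_{l-1}(p)\le\theta_{l-1}(0)\le\theta_{l-1}(p)$ for all $p$ in an open
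neighborhood $V'$ of $0$. On $W'=W\cap(V'\times\mathbb{R})$ we then have
$q\alpha_{l-1}=\dot\theta_{l-1}=0$, so that $q=0$ and $\dot\theta=0$.
Lemma~\ref{lem:lc}, applied to $W'$, shows that $\theta=\theta(0)=0$ near the
origin.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:main})
Clearly (a) implies (b) and (c).

Assume (b) or (c), and let $(A,B)=(\varphi_y,\varphi_u)(0,0)$. The row vectors
which annihilate every $A^jB$ form a subspace invariant under $A$. If it were
nonzero, solving $\psi^\Delta=-\psi^\sigma A$ backward inside it would make the
zero pair abnormal on every interval and on every finite time scale. So the
Kalman condition holds, and a linear change of the state gives the controller
form \eqref{eq:can}. For $n=1$ this is (d).

Let $n\ge2$. Then $(H_n)$ holds. Suppose that $(H_l)$ holds. A solution of
\eqref{eq:lam} with $p$ near the origin would give, by Lemma~\ref{lem:abn}, an
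abnormal extremal contradicting (b). Its restriction to
$\{t_0,\dots,t_{N-1}\}$ would contradict (c). So Lemma~\ref{lem:mono} applies,
and $\varphi_1,\dots,\varphi_{l-1}$ do not depend on $p_{l+1}$ near the origin.
If $l>2$, this and \eqref{eq:can} give $(H_{l-1})$ on a smaller box. Descending
to $l=2$, we obtain (d).

Assume now that \eqref{eq:tri} holds in $\Omega$. Let $\mathbb{T}$ have at
least $n+1$ points, and let $\psi$ solve \eqref{eq:mp}, with $\psi_0=0$, along
an admissible pair in $\Omega$. Put
$\mathbb{T}_j=\mathbb{T}\cap[\sigma^j(a),b]$. For $j<n$ we have
$\sigma^j(a)<b$, and $\sigma(\mathbb{T}_j\setminus\{b\})$ is dense in
$\mathbb{T}_{j+1}$. We claim that the last $j$ components of $\psi$ vanish on
$\mathbb{T}_j$, for $j=1,\dots,n$.

The stationary condition reads $\psi_n^\sigma\,\partial\varphi_n/\partial u=0$.
Since $\psi$ is continuous, this gives the claim for $j=1$. Let the claim hold
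for some $j<n$, and put $l=n+1-j$. On $\mathbb{T}_j\setminus\{b\}$,
\[
0=\psi_l^\Delta=-\sum_{i\ge l-1}\psi_i^\sigma
\frac{\partial\varphi_i}{\partial y_l}
=-\psi_{l-1}^\sigma\frac{\partial\varphi_{l-1}}{\partial y_l}.
\]
Hence $\psi_{l-1}=0$ on $\mathbb{T}_{j+1}$, and the claim follows. For $j=n$ it
gives $\psi(b)=0$. Thus $\psi\equiv0$, which proves (a).
\end{proof}

\begin{cor}[The global form]
Let $\varphi:\mathbb{R}^n\times\mathbb{R}\to\mathbb{R}^n$ be real analytic and
vanish at some point. Then $y^\Delta=\varphi(y,u)$ is normal on every time
scale with at least $n+1$ points if and only if, after a linear change of the
state, \eqref{eq:tri} holds on all of $\mathbb{R}^n\times\mathbb{R}$.
\end{cor}

\begin{proof}
Sufficiency was just proved. Conversely, translate the zero of $\varphi$ to the
origin. The identities $\partial\varphi_i/\partial p_j=0$, $j>i+1$, given by
Theorem~\ref{thm:main}, extend by analyticity. Put
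$d_i=\partial\varphi_i/\partial p_{i+1}$ and fix a point $p$. Short steps can
be solved backward, by the implicit function theorem. So there is an admissible
pair on some $\{t_1<\dots<t_{n+1}\}$ which takes the value $p$ at $t_n$. By
normality the vectors
\begin{equation}
\label{eq:vi}
v_i=(I+\mu\varphi_y)(t_n)\cdots(I+\mu\varphi_y)(t_{i+1})\,\varphi_u(t_i),
\qquad i=1,\dots,n,
\end{equation}
are independent, because a nonzero row annihilating them is the final value of
an abnormal multiplier. The first $i-1$ components of $v_i$ vanish, and the
$i$th has the factor $d_i(p)$. Hence $d_i(p)\neq0$ for all $i$.
\end{proof}

The system $\dot y=\varphi(y,u)$ is \emph{feedback linearizable} if a local
diffeomorphism $(y,u)\mapsto(Y(y),U(y,u))$ takes it to the continuous-time form
of \eqref{eq:chain}.

\begin{cor}
\label{cor:fl}
A smooth single-input system is feedback linearizable near an equilibrium if
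and only if, in some local coordinates on the state space, its right-hand side
has property (b) of Theorem~\ref{thm:main}.
\end{cor}

\begin{proof}
In the coordinates $Y$, with the original control, a linearizable system has
the form \eqref{eq:tri}. Conversely, under \eqref{eq:tri} the function $y_1$
and its first $n$ derivatives along the system provide $(Y,U)$.
\end{proof}

\begin{rem}
The equilibrium cannot be omitted. Consider $y_1^\Delta=1+y_2-y_1u$,
$y_2^\Delta=u$, for $|y_1|,|y_2|,|u|<1/4$. The direction of $\varphi_u$ is not
constant, so (d) fails. Here $y_1^\Delta>1/2$, whence $\mu<1$. An abnormal
multiplier satisfies $\psi_1^\Delta=u\psi_1^\sigma$,
$\psi_2^\Delta=-\psi_1^\sigma$ and $\psi_2^\sigma=y_1\psi_1^\sigma$, so
$\psi_1$ has no zeros. For $r=\psi_2/\psi_1$ we find
$r^\Delta=-(1+y_1u)/(1-\mu u)<0$, while $r^\sigma=y_1$ is strictly increasing.
This is impossible on three or more points, so (a) holds.
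\end{rem}

\begin{rem}
\label{rem:two}
Nor can one allow two controls. Let $y,z,u\in\mathbb{R}^2$, let $J$ be the
rotation by a right angle, and consider $y^\Delta=z+z_1Ju$, $z^\Delta=u$, for
$|u|<1$. In an abnormal multiplier $(\lambda,\kappa)$ the row $\lambda$ is
constant, and
\[
\kappa^\sigma=-z_1\lambda J,\qquad \kappa^\Delta=-\lambda-(\lambda Ju,0).
\]
Thus $\kappa\lambda^T=0$ from $\sigma(a)$ on. With three or more points this
gives $|\lambda|^2+\lambda_1\lambda Ju=0$ at $\sigma(a)$. Hence $\lambda=0$,
and then $\kappa=0$. So the side condition is normal on all such time scales.
However, the bracket of its two control vector fields is not in their span, so
it is not feedback linearizable \cite{JR}. In particular, in no coordinates
does the control enter only the last two equations.
\end{rem}


\subsection{Strictly abnormal minimizers}
\label{sub:min}

For most side conditions the extremals of Lemma~\ref{lem:abn} make the
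multiplier rule with $\psi_0=1$ false. The mechanism is rigidity, familiar in
continuous time from \cite{BH}.

\begin{thm}
\label{thm:min}
Let $n\ge2$, let $\varphi$ be as in Theorem~\ref{thm:main}, and let its
linearization at the origin satisfy the Kalman condition. Assume that either
\begin{enumerate}
\item[(i)] $\varphi_{uu}(0,0)$ is not a multiple of $\varphi_u(0,0)$, or
\item[(ii)] $\varphi=f_0(y)+uf_1(y)$, and $Df_1(0)f_1(0)$ is not a multiple of
$f_1(0)$.
\end{enumerate}
Then, for every neighborhood $\Omega$ of the origin and every $N\ge n+1$, there
are a time scale with $N$ points, boundary values, and a Lagrangian $L=c(t)u$
for which \eqref{eq:P} has a strictly abnormal weak local minimizer with values
in $\Omega$.
\end{thm}

\begin{rem}
The hypotheses concern only the second-order Taylor polynomial of $\varphi$.
With (i) they are open and dense among all side conditions that vanish at the
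origin. With (ii) they are open and dense among the control-affine ones.
\end{rem}

\begin{proof}
Use the coordinates \eqref{eq:can} and take $l=n$. Put $\kappa=\varphi_{uu}$ in
case (i) and $\kappa=Df_1\,f_1$ in case (ii). In both cases $D\theta(0)\neq0$.
By Lemma~\ref{lem:mono}, \eqref{eq:lam} has solutions with $p$ arbitrarily
close to $0$. Fix one with $p$ interior to $\Omega$ and with $\kappa(p)$ not a
multiple of $g(p)$. As \eqref{eq:lam} is an open condition on $\lambda$, we may
assume that $\gamma:=\chi\kappa(p)\neq0$.

Restrict the extremal of Lemma~\ref{lem:abn} to $\{t_0,\dots,t_{N-1}\}$. Let
$F:\mathbb{R}^{N-1}\to\mathbb{R}^n$ send a nearby control to the final state,
the initial state being fixed. At the reference control we have $\psi(b)DF=0$,
so $\ker DF\neq\{0\}$. For a variation $\omega$ let $\eta(a)=0$ and
$\eta^\Delta=\varphi_y\eta+\varphi_u\omega$. Then $DF\omega=\eta(b)$, and the
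Hessian of $\psi(b)F$ is
\[
Q(\omega)=\sum_{k=0}^{N-2}\mu_k\,\psi(t_{k+1})\,D^2\varphi(p^k)
\bigl[(\eta_k,\omega_k),(\eta_k,\omega_k)\bigr].
\]
In case (i), $\eta=O(\varepsilon|\omega|)$ and
$Q=\gamma\sum\mu_k\omega_k^2+O(\varepsilon^2|\omega|^2)$, where the $\mu_k$ are
comparable to $\varepsilon$. In case (ii) put $\xi_k=\mu_k\omega_k$. Then
$\eta_k=\bigl(\sum_{j<k}\xi_j\bigr)f_1(p)+O(\varepsilon|\xi|)$, and
\[
Q=2\gamma\sum_{j<k}\xi_j\xi_k+O(\varepsilon|\xi|^2)
=\gamma\Bigl(\sum_k\xi_k\Bigr)^2-\gamma|\xi|^2+O(\varepsilon|\xi|^2).
\]
On $\ker DF$ we have $\sum\xi_k=O(\varepsilon|\xi|)$. So in both cases $Q$ is
definite on $\ker DF$ when $\varepsilon$ is small.

It follows that the reference control is isolated in its level set of $F$.
Indeed, a limiting direction of that set would lie in $\ker DF$ and would
annul $Q$. The pair is therefore a weak local minimizer for its own boundary
values and for every $L$. Take a nonzero $c\in\ker DF$ and $L=c(t)u$. If
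$\tilde\psi$ solved \eqref{eq:mp} with $\psi_0=1$, the variation $\omega=c$
would give $(\tilde\psi\eta)^\Delta=-c^2$. This contradicts
$\eta(a)=\eta(b)=0$.
\end{proof}


\subsection{The time-varying linear problem on time scales}
\label{sub:lin}

Now let $A(t)\in\mathbb{R}^{n\times n}$ and $B(t)\in\mathbb{R}^n$ be smooth on
an open interval $\mathcal I$, and consider
\begin{equation}
\label{eq:lin}
y^\Delta=A(t)y+B(t)u .
\end{equation}
Here normality on $\mathbb{T}$ is the same as controllability on $\mathbb{T}$.
Put
\[
e_j=A^{j-1}B,\qquad E_j=\operatorname{span}(e_1,\dots,e_j),\qquad
R=(e_1,\dots,e_n).
\]
Let $\mathcal H$ be the set of matrices $C$ with $C_{ij}=0$ for $i>j+1$ and
$C_{j+1,j}\ge0$ for all $j<n$.

\begin{thm}
\label{thm:lin}
Assume that $R(t)$ is invertible on $\mathcal I$, and let $C=-R^{-1}\dot R$.
The following are equivalent.
\begin{enumerate}
\item[(a)] Every point of $\mathcal I$ lies in an open interval $\mathcal J$
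such that \eqref{eq:lin} is normal on every time scale
$\mathbb{T}\subset\mathcal J$ with at least $n+1$ points.
\item[(b)] The same holds for time scales with exactly $n+1$ points.
\item[(c)] $C(t)\in\mathcal H$ for all $t\in\mathcal I$. That is,
$\dot e_j+\beta_je_{j+1}\in E_j$ with $\beta_j\ge0$, for $j=1,\dots,n-1$.
\end{enumerate}
\end{thm}

\begin{rem}
If all the $\beta_j$ vanish, the flag $(E_j)$ is constant and \eqref{eq:lin} is
triangular. For another example, let $A$ be the lower shift matrix and
$B(t)=e^{-ctA}(1,0,\dots,0)^T$. Then $C=cA$. For $n\ge2$ the system is
controllable on intervals whenever $c\neq-1$, but (a) holds exactly when
$c\ge0$.
\end{rem}

Sufficiency rests on the following estimate. Its proof uses the classical
description of totally nonnegative matrices by bidiagonal factors
\cite{Loewner,Whitney}. We write $\mathbf e_1,\dots,\mathbf e_n$ for the
standard basis.

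\begin{lem}
\label{lem:tp}
For $n\ge2$ there are $\delta_n,c_n>0$ with the following property. Let
$H_1,\dots,H_m\in\mathcal H$ satisfy $\sum\|H_i-I\|\le\delta_n$. Divide this
sequence into $n-1$ consecutive blocks, and let $T_2,\dots,T_n$ be the products
over the blocks, with later factors on the left. Let $d_k$ be the sum, over the
factors of $T_k$, of their smallest subdiagonal entries. Then
\[
\det(\mathbf e_1,\;T_n\mathbf e_1,\;T_nT_{n-1}\mathbf e_1,\;\dots,\;
T_n\cdots T_2\mathbf e_1)\ge c_n\prod_{k=2}^nd_k^{\,k-1}.
\]
\end{lem}

\begin{proof}
Each product $H_i\cdots H_1$ is close to $I$. So it factors as $U_iL_i$, with
$U_i$ upper triangular and close to $I$, and $L_i$ lower triangular with unit
diagonal. With $U_0=L_0=I$, the matrix
\[
D_i=U_i^{-1}H_iU_{i-1}=L_iL_{i-1}^{-1}
\]
is both upper Hessenberg and lower unitriangular, hence bidiagonal. For small
$\delta_n$, its subdiagonal entries are at least half those of $H_i$. We have
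$H_m\cdots H_{i+1}=U_mD_m\cdots D_{i+1}U_i^{-1}$, and $U_i^{-1}\mathbf e_1$ is
a multiple of $\mathbf e_1$. So replacing every $H_i$ by $D_i$ changes the
determinant by a factor close to $1$. We may therefore assume that the $H_i$
are bidiagonal with unit diagonal.

The determinant is the coefficient of $\omega_n$, where $\omega_1=\mathbf e_1$
and $\omega_k=\mathbf e_1\wedge T_k\omega_{k-1}$, with $T_k$ acting on exterior
powers. By the Cauchy--Binet formula, every minor of $T_k$ is a polynomial with
nonnegative coefficients in the subdiagonal entries of its factors. Hence all
coordinates of every $\omega_k$ are nonnegative. The coefficient of
$\mathbf e_1\wedge\dots\wedge\mathbf e_k$ in $\omega_k$ is then at least that
of $\mathbf e_1\wedge\dots\wedge\mathbf e_{k-1}$ in $\omega_{k-1}$, times the
minor of $T_k$ with rows $2,\dots,k$ and columns $1,\dots,k-1$.

This minor does not increase when we replace all subdiagonal entries of each
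factor $H_i$ by the smallest one, $x_i$. The entries of $T_k$ then become
elementary symmetric functions of the $x_i$. By the Jacobi--Trudi identity, the
minor becomes the complete homogeneous symmetric function of degree $k-1$,
which is at least $(\sum x_i)^{k-1}/(k-1)!$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:lin})
The case $n=1$ is trivial, and (a) clearly implies (b). Let $n\ge2$. Step~1
shows that (c) implies (a). Steps~2--4 show that (b) implies (c).

\smallskip
Step 1: Sufficiency. The matrix $K=R^{-1}AR$ is a companion matrix. It belongs
to $\mathcal H$ and its subdiagonal entries equal $1$. Take $\mathcal J$ with
compact closure in $\mathcal I$, and so short that
$|\mathcal J|(\sup\|K\|+\sup\|C\|)<\delta_n$ and $|\mathcal J|\sup\|A\|<1$, the
suprema being over $\mathcal J$. Let $\Phi$ be the transition matrix of
$\eta^\Delta=A\eta$ on $\mathbb{T}\subset\mathcal J$; it is invertible. For
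$s_1<\dots<s_n$ in $\mathbb{T}\setminus\{b\}$ put
$v_k=\Phi(\sigma(s_n),\sigma(s_k))B(s_k)$. We claim that
\begin{equation}
\label{eq:low}
|\det(v_1,\dots,v_n)|\ge c_n|\det R(s_n)|
\prod_{k=2}^n\bigl(\sigma(s_k)-\sigma(s_{k-1})\bigr)^{k-1}.
\end{equation}

Let $\mathbb{T}$ be finite, and put
$T_k=R(s_k)^{-1}\Phi(\sigma(s_k),\sigma(s_{k-1}))R(s_{k-1})$. Then
$v_k=R(s_n)T_n\cdots T_{k+1}\mathbf e_1$, and $T_k$ is the ordered product of
the matrices
\[
\bigl(I+\mu(t)K(t)\bigr)\,R(t)^{-1}R(\rho(t)),\qquad
t\in\mathbb{T}\cap(s_{k-1},s_k].
\]
The matrix $R(t)^{-1}R(\rho(t))$ is the transition matrix of $\dot G=CG$ from
$\rho(t)$ to $t$. It is thus a limit of Euler products of matrices
$I+\tau C(s)\in\mathcal H$. The factors $I+\mu K$ alone contribute
$\sigma(s_k)-\sigma(s_{k-1})$ to $d_k$. So Lemma~\ref{lem:tp} gives
\eqref{eq:low}.

For a general $\mathbb{T}$, take finite subsets which contain $a$, $b$ and all
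the $s_k$, and in which consecutive points $r<r'$ satisfy $r'=\sigma(r)$ or
$r'-r\le1/\nu$. The error $\Phi(r',r)-I-(r'-r)A(r)$ is zero in the first case
and $O((r'-r)^2)$ in the second. So the transition matrices of these subsets
differ from $\Phi$ by $O(1/\nu)$. The successor of $s_k$ tends to
$\sigma(s_k)$, and \eqref{eq:low} follows as $\nu\to\infty$.

If $\mathbb{T}$ has at least $n+1$ points, we can choose the $s_k$ so that the
$\sigma(s_k)$ are distinct. Indeed, $\sigma$ is injective on
$\mathbb{T}\setminus\{b\}$ when $\mathbb{T}$ is finite, and it is always at
most two-to-one. A solution of \eqref{eq:mp} with $\psi_0=0$ satisfies
$\psi(\sigma(s_n))v_k=\psi(\sigma(s_k))B(s_k)=0$. By \eqref{eq:low},
$\psi(\sigma(s_n))=0$, and so $\psi\equiv0$.

\smallskip
Step 2: Cones of multivectors. Assume (b) on $\mathcal J$. For $t<t+\mu$ in
$\mathcal J$ define a linear map on multivectors by $S_{t,\mu}1=B(t)$ and
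\[
S_{t,\mu}(x_1\wedge\dots\wedge x_k)=B(t)\wedge(I+\mu A(t))x_1\wedge\dots\wedge
(I+\mu A(t))x_k .
\]
Let $\mathcal K_k$ be the closure in $\mathcal J\times\Lambda^k\mathbb{R}^n$ of
the set of all pairs
\[
\bigl(t_{k+1},\;c\,S_{t_k,t_{k+1}-t_k}\cdots S_{t_1,t_2-t_1}1\bigr),\qquad
c\ge0,\quad t_1<\dots<t_{k+1}\text{ in }\mathcal J,
\]
and let $\mathcal K_k(t)$ be its fiber over $t$. By continuity,
$S_{t,\mu}\mathcal K_k(t)\subset\mathcal K_{k+1}(t+\mu)$. For $k=n$ and $c=1$
the multivector above is $v_n\wedge\dots\wedge v_1$, with $v_i$ as in
\eqref{eq:vi}. It never vanishes, by (b). The increasing tuples form a
connected set, so all the $\mathcal K_n(t)$ lie in one closed ray.

Put $\pi_k=e_1\wedge\dots\wedge e_k$. Since
$S_{t,\mu}\pi_k(t)=\mu^k\pi_{k+1}(t)$, induction and closedness give
\begin{equation}
\label{eq:pi}
\pi_k(t)\in\mathcal K_k(s)\qquad\text{for }t\le s .
\end{equation}
In the same way, $-\pi_k(t)\in\mathcal K_k(t)$ would imply
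$-\pi_n(t)\in\mathcal K_n(t)$, which is incompatible with \eqref{eq:pi}. Hence
\begin{equation}
\label{eq:neg}
-\pi_k(t)\notin\mathcal K_k(t),\qquad k=1,\dots,n .
\end{equation}

\smallskip
Step 3: A sign rule. Fix $t$ and omit it from the notation. Let $k<n$. Suppose
that, for all small $\mu>0$,
\begin{equation}
\label{eq:hyp}
(e_1+z_1)\wedge\dots\wedge(e_k+z_k)\in\mathcal K_k(t),\qquad
z_i=\mu^{k+1-i}(\zeta_i+o(1)).
\end{equation}
We claim that
\begin{equation}
\label{eq:con}
\pi_k\wedge\Bigl(e_{k+1}+\sum_{i=1}^k(-1)^{k-i}\zeta_i\Bigr)\in
\mathcal K_{k+1}(t).
\end{equation}
Define vectors $w_i$ by $w_1=e_1$ and $(I+\mu A)(e_i+z_i)=w_i+\mu w_{i+1}$.
Then $S_{t,\mu}$ sends the multivector in \eqref{eq:hyp} to
$\mu^kw_1\wedge\dots\wedge w_{k+1}$. The differences $r_i=w_i-e_i$ satisfy
$r_1=0$ and $\mu r_{i+1}=(I+\mu A)z_i-r_i$. By induction,
\[
r_{i+1}=\mu^{k-i}\bigl(\zeta_i-\zeta_{i-1}+\dots\pm\zeta_1+o(1)\bigr).
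\]
Letting $\mu\to0$ proves \eqref{eq:con}.

We deduce the following rule. \emph{Let $v$ be a vector whose last nonzero
coordinate in the basis $e_1,\dots,e_n$ is $v_m$. Suppose that, for some
$k\le m$, we have $\pi_{k-1}\wedge(e_k+\gamma v)\in\mathcal K_k(t)$ for all
$\gamma>0$. Then $v_m>0$.} Indeed, if $k<m$, apply \eqref{eq:con} with
$z_k=\mu\gamma v$ and the other $z_i$ equal to zero. This gives the same
hypothesis with $k+1$ in place of $k$. For $k=m$ the hypothesis reads
$(1+\gamma v_m)\pi_m\in\mathcal K_m(t)$ for all $\gamma>0$, and \eqref{eq:neg}
forces $v_m>0$.

\smallskip
Step 4: Induction on the columns of $C$. Let $j<n$, and assume that
$\dot e_i+\beta_ie_{i+1}\in E_i$ on $\mathcal J$, with $\beta_i\ge0$, for all
$i<j$. Fix $t$, identify vectors with their coordinates in the basis $e_i(t)$,
and put $v=-\dot e_j(t)$. This is the $j$th column of $C(t)$. If $v\in E_j$ we
take $\beta_j(t)=0$. Otherwise let $v_m$, $m>j$, be the last nonzero coordinate
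of $v$. We must show that $m=j+1$ and $v_m>0$.

The matrix $X(h)=R(t-h)^{-1}R(t)$ solves $X'=-C(t-h)X$, $X(0)=I$. Let $P_k$ be
the projection onto the last $n-k$ coordinates. Then $E_k(t-h)=\ker P_kX(h)$.
For small $h>0$ this space has a basis $e_i+z_i$, $i\le k$, with
\[
z_i=-(I+O(h))P_kX(h)e_i=O(h).
\]
The exterior product of this basis is a positive multiple of $\pi_k(t-h)$. By
\eqref{eq:pi} it lies in $\mathcal K_k(t)$.

Expand $X$ in its Picard series, and let $i\le j\le k$. By the induction
hypothesis, a product of at most $j-i$ values of $C$ maps $e_i$ into $E_j$.
Moreover $C(t)^{j+1-i}e_i\in\beta_i\cdots\beta_{j-1}v+E_j$. Therefore
\begin{equation}
\label{eq:z}
z_i=(-1)^{j-i}h^{j+1-i}
\Bigl(\frac{\beta_i\cdots\beta_{j-1}}{(j+1-i)!}\,P_kv+o(1)\Bigr),
\end{equation}
where an empty product equals $1$.

First take $k=j$ and $h=c\mu$, with $c>0$. By \eqref{eq:z} and \eqref{eq:con},
\[
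\pi_j\wedge(e_{j+1}+\gamma(c)v)\in\mathcal K_{j+1}(t),\qquad
\gamma(c)=\sum_{i=1}^j\frac{\beta_i\cdots\beta_{j-1}}{(j+1-i)!}\,c^{j+1-i}.
\]
Since $\gamma(0)=0$ and $\gamma(c)\ge c$, the function $\gamma$ takes every
positive value. The sign rule gives $v_m>0$.

Suppose now that $m\ge j+2$, and take $k=j+1$ and $h=c\mu^2$. For $i<j$ we have
$2(j+1-i)>j+2-i$, so $\zeta_i=0$ in \eqref{eq:hyp}. Also $\zeta_j=cP_{j+1}v$,
and $\zeta_{j+1}=0$ because $z_{j+1}=O(\mu^2)$. By \eqref{eq:con},
\[
\pi_{j+1}\wedge(e_{j+2}-cv)\in\mathcal K_{j+2}(t)\qquad\text{for all }c>0 .
\]
The sign rule, applied to $-v$, gives $v_m<0$. This is a contradiction. So
$m=j+1$, and the induction is complete.
\end{proof}


\section{An example}
\label{sec:ex}

We illustrate \S\ref{sub:aut} and \S\ref{sub:min} with the fixed-endpoint
problem
\[
\int_a^b(y_2+u^2)\,\Delta t\longrightarrow\min,\qquad
y_1^\Delta=y_2+y_2u,\quad y_2^\Delta=u .
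\]
The direction of $\varphi_u=(y_2,1)^T$ is not constant, so no linear change of
the state makes the side condition triangular. Put $z=y_1-y_2^2/2$. On any time
scale,
\begin{equation}
\label{eq:ex}
z^\Delta=y_2-\tfrac12\mu u^2 .
\end{equation}
Conditions \eqref{eq:mp} say that $\psi_1$ is constant and that
\begin{equation}
\label{eq:exmp}
\psi_2^\Delta=-\psi_0-\psi_1(1+u),\qquad
\psi_2^\sigma=-2\psi_0u-\psi_1y_2 .
\end{equation}

On an interval $\ddot z=u$. We have a classical second-order problem, which has
no abnormal extremals. On three or more equally spaced points, an abnormal
extremal has $\psi_1\neq0$, and \eqref{eq:exmp} gives $u(a)=1+u(\sigma(a))$. So
there is none with $|u|<1/2$, whatever the step.

Now take $\mathbb{T}=\{-q^k:k\ge0\}\cup\{0\}$, with $0<q<1$, and put
$u_*=q/(1-q)$. Then $b-\sigma(t)=u_*\mu(t)$. Integrating \eqref{eq:ex} by
parts, we find
\[
z(b)=z(a)+(b-a)y_2(a)+\frac12\int_a^b\mu\,\bigl(u_*^2-(u-u_*)^2\bigr)\Delta t .
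\]
So the constant control $u_*$ is the only one that joins the endpoints of its
own trajectory, and it is the global minimizer for those endpoints. At the
points $-q^k$, $k\ge1$, the second equation in \eqref{eq:exmp} gives
$\psi_2^\Delta=-\psi_1u_*/q=-\psi_1(1+u_*)$. Hence \eqref{eq:exmp} is solvable
exactly when $\psi_0=0$, and then $\psi_1$ is arbitrary. The minimizer is
strictly abnormal. With $y(a)=0$, it tends uniformly to the equilibrium as
$q\to0$.


\section{Conclusion}

Among smooth autonomous Lagrange problems with one control, near an
equilibrium, the absence of abnormal extremals on all time scales with enough
points singles out the triangular side conditions. On finite time scales and
on intervals these are, locally, the higher-order problems of the calculus of
variations. On a finite time scale, normality means that the constraints of the
Euler discretization have independent gradients. So Theorem~\ref{thm:main} also
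identifies the systems of this class for which that constraint qualification
holds, near the equilibrium, on every mesh with more than $n$ nodes. For
time-varying linear systems with an invertible Kalman matrix, total
nonnegativity takes the place of triangularity. We have not classified problems
with several controls, or nonlinear problems without an equilibrium. The remarks
in \S\ref{sub:aut} show that both classes contain further normal examples.


\end{document}
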